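# Dimension-independent quasioptimality of tensor cross approximation with additional pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reconstruct a real $d$-dimensional array from its maximum-volume tensor train cross and a few additional entries. We assume a known bound $\varepsilon$ on its Chebyshev distance from the trains of given ranks. The additional entries, like the maximum-volume sets, are selected using the whole array.

If $\varepsilon$ is small relative to the conditioning of the cross, we obtain a train of the same ranks with a quasioptimality factor close to one, from at most twice as many samples and a convex quadratic program. Under the smallness assumption of Savostyanov's theorem and for $d\ge9$, the factor is below $3.5$.

Without any smallness assumption, $O(dnr^2\log(dr/\delta))$ greedy pivots give the factor $3(1+\delta)$, where $n$ and $r$ bound the mode sizes and ranks. Larger ranks and more pivots give $1+3\delta$. This second reconstruction does not run in polynomial time.

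*AMS:* 15A69, 15A23, 41A50, 65D05.

## 1. Introduction

An array with $d$ indices of size $n$ has $n^d$ entries, far too many to evaluate when $d$ is large. The tensor train (TT) format [1] describes such an array by $O(dnr^2)$ parameters, where $r$ bounds the TT-ranks. The cross interpolation formula of Oseledets and Tyrtyshnikov [2] computes these parameters from the same order of entries. Most arrays have low rank only approximately, so one wants to compare the error of a sampled approximation with the best possible error.

For matrices, the maximum-volume cross loses at most the factor $(r+1)^2$ in the Chebyshev norm $|\cdot|$ [3, 4]. Ullrich [5] shows that this order is sharp. For tensors, Savostyanov [6, Thm. 1] proved that the maximum-volume interpolant $\tilde A$ satisfies

$$
|A-\tilde A|\le(2r+\kappa r+1)^{\lceil\log_2d\rceil}(r+1)^2\,\varepsilon, \tag{1}
$$

provided that the right-hand side is less than $|A|$. Here $\varepsilon$ bounds the best TT error and $\kappa$ measures the conditioning of the crosses.

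Osinsky [7] used truncated pseudoinverses to obtain a factor $(2r)^{O(\log d)}$ that is free of $\kappa$. Qin et al. [8] gave Frobenius norm estimates, again with $\log_2d$ in the exponent. Recent work treats post-processing of the interpolant [9] and noisy samples in quantum applications [10]. All Chebyshev norm factors for TT crosses that we know from the literature grow with $d$. For the interpolation formula itself this is unavoidable (Remark 1).

We show that the growth disappears when the cross is supplemented by a few more entries. Let $N=O(dnr^2)$ be the number of samples in the cross, and suppose that $\varepsilon$ is known.

* Let $\beta$ measure the inverses of the intersection matrices, and assume $dr\beta\varepsilon\le1/16$. We change each sample by at most $\varepsilon$ and apply the usual formula. The change is computed from at most $N$ further entries, and the factor becomes $1+10d^2r^3\beta\varepsilon$. Under the hypothesis of (1), with $d\ge9$, this is less than $3.5$.
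* With no assumption on conditioning or on the size of $\varepsilon$, $O(N\log(dr/\delta))$ greedy pivots give a train of the same ranks with the factor $3(1+\delta)$. With $O(1/\delta)$ times as many pivots, and ranks multiplied by $O(\delta^{-2}d\log n)$, the factor is $1+3\delta$.

These results are about the number of entries used in the reconstruction. As in [6, 7], selecting those entries may require inspecting the whole tensor. Once they are selected, the first reconstruction takes polynomial time, while the second does not. The outputs need not interpolate the samples.

Sec. 2 fixes the notation. Sec. 3 studies the sensitivity of the interpolation formula, and Sec. 4 constructs the correction. Sec. 5 removes the assumption on conditioning. Sec. 6 discusses greedy algorithms and their cost.

## 2. Notation, definitions and preliminaries

Tensors are real, $d\ge2$, and $i=(i_1,\dots,i_d)$ with $1\le i_k\le n_k\le n$. We write $i_{\le k}$, $i_{>k}$ and $i_{k:l}$ for groups of indices. The $k$-th unfolding of $A$ is the matrix $[A(i_{\le k},i_{>k})]$.

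Let $\mathcal T$ be the set of tensors whose unfoldings have ranks at most $r_1,\dots,r_{d-1}$. Equivalently [1], these are the products $T_1(i_1)\cdots T_d(i_d)$ of $r_{k-1}\times r_k$ matrices, with $r_0=r_d=1$. Put $r=\max r_k$.

For any array, $|\cdot|$ is the largest modulus of an entry and $\|\cdot\|_1$ is the **sum of the moduli of all entries**. For a row $u$, a column $v$ and matrices $M,F,M'$,

$$
|uF|\le\|u\|_1|F|,\quad \|uM\|_1\le|u|\|M\|_1,\quad |uMv|\le|u|\|M\|_1|v|,\quad \|MFM'\|_1\le\|M\|_1|F|\|M'\|_1 .
$$

Throughout, $A\ne0$ and $\varepsilon>0$ is a known number such that

$$
|A-X|\le\varepsilon\quad\text{for some unknown }X\in\mathcal T. \tag{2}
$$

Let $I_k$ and $J_k$ be $r_k$ rows and columns of the $k$-th unfolding for which $A_k=A(I_k,J_k)$ has the largest determinant in modulus. The sets $I_0$ and $J_d$ consist of the empty multi-index. By Cramer's rule, $A_k$ is *dominant*: for all rows $y$ and columns $z$,

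$$
|A(y,J_k)A_k^{-1}|\le1,\qquad |A_k^{-1}A(I_k,z)|\le1. \tag{3}
$$

The matrix theorem of [3, 4] gives

$$
|A(y,z)-A(y,J_k)A_k^{-1}A(I_k,z)|\le(r+1)^2\varepsilon. \tag{4}
$$

We also use the *skeleton identity*: the left-hand side of (4) vanishes whenever the submatrix is nonsingular and its size equals the rank of the unfolding.

If an unfolding of $A$ has rank less than $r_k$, we take sets whose size is that rank, and (3) and (4) remain valid. Sec. 5 allows this case. Elsewhere the sets have the full size $r_k$.

A *data vector* $D$ is a list of $r_{k-1}\times r_k$ matrices $G_k(j)$, for $1\le k\le d$ and $1\le j\le n_k$, and of $r_k\times r_k$ matrices $M_k$, for $1\le k<d$. It has

$$
N=\sum_{k=1}^d r_{k-1}n_kr_k+\sum_{k=1}^{d-1}r_k^2
$$

coordinates, which we treat as independent. A tensor $B$ defines the data $D_B$ by $G_k(j)=B(I_{k-1},j,J_k)$ and $M_k=B(I_k,J_k)$. When all $M_k$ are nonsingular, put

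$$
\Psi(D)(i)=G_1(i_1)M_1^{-1}G_2(i_2)\cdots M_{d-1}^{-1}G_d(i_d). \tag{5}
$$

Then $\Psi(D)\in\mathcal T$, and $\Psi(D_A)$ is the interpolant $\tilde A$ in (1).

Conditioning is measured by

$$
\beta=\max_k\|A_k^{-1}\|_1,\qquad \kappa=\max_k r_k|A||A_k^{-1}|.
$$

The second quantity is the one in (1). Clearly $\kappa\ge1$ and $\beta\le r\kappa/|A|$.

A *pivot of level $\eta$* for a tensor $H$ is any index $i$ with $|A(i)-H(i)|>\eta$. A pivot search returns such an index together with $A(i)$, or reports that none exists. Full pivoting, as in [6, Alg. 1], is one such search. Our bounds on the number of pivots hold whichever admissible pivots are returned.

## 3. Stability of the maximum-volume interpolation

We use the standard representation of a matrix product as a corner of an inverse matrix. Fix $D$ and $i$. Let $W$ be the block upper bidiagonal matrix with $d-1$ block rows given by

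$$
W_{kk}=M_k,\qquad W_{k,k+1}=-G_{k+1}(i_{k+1}).
$$

Let $a$ be the block row with first block $G_1(i_1)$, and let $b$ be the block column with last block $G_d(i_d)$. Their other blocks are zero. Then

$$
(W^{-1})_{kl}=M_k^{-1}G_{k+1}(i_{k+1})M_{k+1}^{-1}\cdots G_l(i_l)M_l^{-1}\quad(k\le l),\qquad \Psi(D)(i)=aW^{-1}b.
$$

Put $p=aW^{-1}$ and $q=W^{-1}b$, with blocks $p_k$ and $q_k$, and define

$$
\lambda(D)=\max_{i,k}\max\{1,\|p_k\|_1,\|q_k\|_1\},\qquad \mu(D)=\max_{i,k,l}\|(W^{-1})_{kl}\|_1 .
$$

An increment $g\in\mathbb R^N$ of the data changes $a,W,b$ by $\Delta a,\Delta W,\Delta b$. The derivative of $\Psi$ is

$$
(L_Dg)(i)=\Delta a\,q+p\,\Delta b-p\,\Delta W\,q .
$$

This is a sum of $2d-1$ terms that involve disjoint blocks of $g$. Each term is at most $\lambda(D)^2$ times the Chebyshev norm of its block. Therefore

$$
|L_Dg|\le2d\,\lambda(D)^2|g|,\qquad |L_Dg|\le\sqrt{2d}\,\lambda(D)^2\|g\|_2. \tag{6}
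$$

**Lemma 1.** *Let $\lambda=\lambda(D)$, $\mu=\mu(D)$ and $2d\mu|g|\le\tau<1$. Then $\Psi(D+g)$ is defined, and*

$$
\lambda(D+g)\le\frac\lambda{1-\tau},\qquad \mu(D+g)\le\frac\mu{1-\tau},\qquad
|\Psi(D+g)-\Psi(D)-L_Dg|\le\frac{2d^2\lambda^2\mu|g|^2}{1-\tau}.
$$

*Proof.* Primes refer to $D+g$. For $v\ne0$ we have $|\Delta M_kM_k^{-1}v|\le\mu|g||v|<|v|$, so every $M_k'$ is nonsingular.

The matrix $\Delta W$ has fewer than $2d$ nonzero blocks. Hence the identity $W'^{-1}=W^{-1}-W^{-1}\Delta W\,W'^{-1}$ gives $\mu'\le\mu+\tau\mu'$, which is the second bound.

Set $u=\Delta a-p\,\Delta W$ and $v=\Delta b-\Delta W\,q$. Each block of $u$ or $v$ is a sum of two terms, so $|u|,|v|\le2\lambda|g|$. Moreover,

$$
a'=pW'+u,\qquad b'=W'q+v.
$$

Thus $p'=p+uW'^{-1}$ and $q'=q+W'^{-1}v$. It follows that $\lambda'\le\lambda+2d\lambda|g|\mu'\le\lambda/(1-\tau)$.

Finally,

$$
a'W'^{-1}b'=pW'q+pv+uq+uW'^{-1}v=\Psi(D)(i)+(L_Dg)(i)+uW'^{-1}v.
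$$

The matrix $W'^{-1}$ has at most $d^2/2$ nonzero blocks, so the last term is at most $(2\lambda|g|)^2d^2\mu'/2$ in modulus. ∎

The next lemma requires

$$
dr\beta\varepsilon\le\tfrac1{16}. \tag{7}
$$

We write $L=L_{D_A}$ and $\omega=5d^2r^3\beta\varepsilon$. Both are computable from the cross and $\varepsilon$.

**Lemma 2.** *Under (2) and (7), $\Psi(D_X)=X$ and $\lambda(D_A)\le1.25\,r$. For every $g$ with $|g|\le\varepsilon$, the tensor $\Psi(D_A+g)$ is defined and*

$$
|\Psi(D_A+g)-\Psi(D_A)-Lg|\le\omega\varepsilon. \tag{8}
$$

*Proof.* Let $E=A-X$ and $\theta=\beta\varepsilon\le1/32$. Let $X_k$ and $E_k$ be the submatrices of $X$ and $E$ on $(I_k,J_k)$. As in Lemma 1, $X_k=A_k-E_k$ is nonsingular. From $X_k^{-1}=A_k^{-1}+A_k^{-1}E_kX_k^{-1}$ we get $\|X_k^{-1}\|_1\le\frac{32}{31}\beta$.

The row $c=X(y,J_k)X_k^{-1}$ satisfies

$$
c=A(y,J_k)A_k^{-1}+\bigl(cE_k-E(y,J_k)\bigr)A_k^{-1}.
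$$

By (3), $\|c\|_1\le r+\theta(\|c\|_1+1)$, so $\|c\|_1\le\frac{33}{31}r$. The same bound holds for the columns $X_k^{-1}X(I_k,z)$.

The skeleton identity applies to every unfolding of $X$. Using it repeatedly for the data $D_X$ gives $\Psi(D_X)=X$ and

$$
p_k=X(i_{\le k},J_k)X_k^{-1},\qquad q_k=X_k^{-1}X(I_k,i_{>k}),
$$

$$
(W^{-1})_{kl}=\bigl[X_k^{-1}X(I_k,i_{k+1:l},J_l)\bigr]X_l^{-1}\quad(k<l).
$$

Each column of the matrix in brackets has $\|\cdot\|_1$ at most $\frac{33}{31}r$. Therefore

$$
\lambda(D_X)\le1.07\,r,\qquad \mu(D_X)\le\tfrac{33}{31}\cdot\tfrac{32}{31}\,r\beta\le1.1\,r\beta.
$$

Since $|D_A-D_X|\le\varepsilon$, Lemma 1 applies at $D_X$ with $\tau=0.1375$. It gives $\lambda(D_A)\le1.25\,r$ and $\mu(D_A)\le1.28\,r\beta$. We apply it again at $D_A$ with $\tau=0.16$. The remainder is at most

$$
\frac{2\cdot1.25^2\cdot1.28}{0.84}\,d^2r^3\beta\varepsilon^2\le\omega\varepsilon.\qquad∎
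$$

**Theorem 1.** *Under (2) and (7), the maximum-volume interpolant satisfies $|A-\Psi(D_A)|\le4dr^2\varepsilon$.*

*Proof.* Take $g=D_X-D_A$ in (8) and use (6). This gives

$$
|X-\Psi(D_A)|\le3.125\,dr^2\varepsilon+\omega\varepsilon.
$$

Now $\omega\le\frac5{16}dr^2$ and $|A-X|\le\frac12dr^2\varepsilon$. ∎

**Remark 1.** No choice of interpolation sets removes the factor $d$. Let $n_k=2$, $r=1$ and $A(i)=1+\varepsilon(-1)^{i_1+\dots+i_d}$ with $\varepsilon<1$. For any sets, (5) is a positive rank-one tensor, and the ratio of its largest entry to its smallest is $\bigl(\frac{1+\varepsilon}{1-\varepsilon}\bigr)^d$.

If its error $e$ satisfies $\varepsilon+e<1$, this ratio is at most $\frac{1+\varepsilon+e}{1-\varepsilon-e}$. In all cases, therefore, $e\ge\tanh(d\varepsilon)-\varepsilon$. As $\varepsilon\to0$, this lower bound is asymptotic to $(d-1)\varepsilon$.

## 4. Corrected crosses

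The errors of the samples add up along the train. We therefore correct the samples before applying (5). The correction is a linearized minimax step in the spirit of Osborne and Watson [11], and Lemma 2 shows that one step suffices.

For a set $\Omega$ of indices, let $g_\Omega$ minimize $\|g\|_2$ subject to

$$
|g|\le\varepsilon,\qquad \bigl|A(i)-\Psi(D_A)(i)-(Lg)(i)\bigr|\le(1+\omega)\varepsilon\quad(i\in\Omega). \tag{9}
$$

This is a convex quadratic program in $N$ variables. It uses only the cross, $\varepsilon$ and the entries of $A$ on $\Omega$. The *corrected cross approximation* is

$$
\tilde A_\Omega=\Psi(D_A+g_\Omega)\in\mathcal T.
$$

**Theorem 2.** *Assume (2) and (7). Then (9) is feasible for every $\Omega$. There is a set $\Omega_*$ of at most $N$ indices such that, for every $\Omega\supseteq\Omega_*$,*

$$
|A-\tilde A_\Omega|\le(1+10d^2r^3\beta\varepsilon)\,\varepsilon .
$$

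*Proof.* By (2) and Lemma 2, the vector $D_X-D_A$ satisfies (9) at every index. So the program is feasible, and strict convexity makes its solution unique.

Let $\hat g$ be the solution when $\Omega$ contains all indices. By (8) and (9),

$$
|A-\Psi(D_A+\hat g)|\le(1+2\omega)\varepsilon .
$$

The constraints are linear inequalities. Optimality therefore means that $-\hat g$ is a nonnegative combination of the outer normals of the constraints active at $\hat g$. By Carathéodory's theorem for cones in $\mathbb R^N$, at most $N$ normals are needed. Let $\Omega_*$ consist of the tensor indices that occur in these constraints.

If $\Omega\supseteq\Omega_*$, then $\hat g$ is feasible for $\Omega$, and the same combination proves its optimality. Hence $g_\Omega=\hat g$. ∎

We now compare this with (1) under the hypothesis of [6].

**Corollary 1.** *Assume (2), let $d\ge9$, and suppose that the right-hand side of (1) is less than $|A|$. Then (7) holds, and for $\Omega\supseteq\Omega_*$*

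$$
|A-\tilde A_\Omega|<3.5\,\varepsilon .
$$

*Proof.* Put $\nu=\lceil\log_2d\rceil\ge4$. Bernoulli's inequality and $r/(3r+1)\ge1/4$ give

$$
(2r+\kappa r+1)^\nu\ge(3r+1)^\nu\Bigl(1+\frac{\nu(\kappa-1)}4\Bigr)\ge\kappa(3r+1)^\nu .
$$

Since $3r+1\ge4r^{3/4}$, we have $(3r+1)^\nu\ge d^2r^3$. Also $(r+1)^2\ge4r$. The hypothesis thus implies $4\kappa d^2r^4\varepsilon<|A|$.

With $\beta\le r\kappa/|A|$, we obtain $d^2r^3\beta\varepsilon<1/4$. This implies (7), and Theorem 2 gives the bound. ∎

**Remark 2.** Sections 3 and 4 use the maximum-volume property only through (3). Any dominant submatrices that satisfy (7) can be used in Theorems 1 and 2.

## 5. Crosses with arbitrary conditioning

Condition (7) can fail, for example when the singular values of the unfoldings decay without a gap. We now dispense with it. The cross confines $X$ to a set of small diameter, this set has a small finite net, and each pivot discards a fixed fraction of the net.

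The first lemma is a telescoping argument of the kind used to analyze counterexamples in automata learning [12].

**Lemma 3.** *Suppose that $A$ and $A'$ both satisfy (3) and (4) with the same sets, and that $D_A=D_{A'}$. Then $|A-A'|\le2(d-1)r(r+1)^2\varepsilon$.*

*Proof.* Fix $i$ and let $e=(r+1)^2\varepsilon$. Put $c_0=f_d=1$ and, for $1\le k<d$,

$$
c_k=A(i_{\le k},J_k)A_k^{-1},\qquad f_k=A_k^{-1}A'(I_k,i_{>k}),\qquad h_k=c_kA_kf_k .
$$

Also put $h_0=A'(i)$ and $h_d=A(i)$. By (3), $\|c_k\|_1,\|f_k\|_1\le r$. For $1\le k\le d$,

$$
h_k=A(i_{\le k},J_k)f_k,\qquad h_{k-1}=c_{k-1}A'(I_{k-1},i_{\ge k}).
$$

Let $G_k$ denote the common data. Applying (4) to unfolding $k-1$ of $A$ and to unfolding $k$ of $A'$ gives

$$
|A(i_{\le k},J_k)-c_{k-1}G_k(i_k)|\le e,\qquad |A'(I_{k-1},i_{\ge k})-G_k(i_k)f_k|\le e.
$$

The first difference is zero for $k=1$, and the second is zero for $k=d$. Thus $h_k$ and $h_{k-1}$ are each within $re$ of $c_{k-1}G_k(i_k)f_k$, and two of these $2d$ differences vanish. Summation completes the proof. ∎

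Let $\mathcal C$ be the set of $Z\in\mathcal T$ that lie within $\varepsilon$ of some tensor $A'$ as in Lemma 3. This set is determined by the cross and $\varepsilon$, and it contains $X$. Its diameter in the Chebyshev norm is at most

$$
2\varepsilon+2(d-1)r(r+1)^2\varepsilon\le8dr^3\varepsilon. \tag{10}
$$

**Lemma 4.** *Let $\mathcal S\subset\mathcal T$ be nonempty with diameter at most $\Delta$, and let $0<\zeta\le\Delta$. There is a subset $\mathcal V\subset\mathcal S$ with*

$$
\#\mathcal V\le(9dr^2\Delta/\zeta)^{4N}
$$

*such that every element of $\mathcal S$ is within $\zeta$ of an element of $\mathcal V$.*

*Proof.* Fix $Z_0\in\mathcal S$. For $Z\in\mathcal S$, the tensor $Y=(Z-Z_0)/\Delta$ has ranks at most $2r_k$ and $|Y|\le1$.

If $Y\ne0$, choose in each of its unfoldings a maximum-volume submatrix $Y_k=Y(I'_k,J'_k)$ whose size is the rank of that unfolding. Define

$$
T_k(j)=Y(I'_{k-1},j,J'_k)Y_k^{-1}\quad(k<d),\qquad T_d(j)=Y(I'_{d-1},j).
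$$

The skeleton identity gives

$$
T_1(i_1)\cdots T_k(i_k)=Y(i_{\le k},J'_k)Y_k^{-1}\quad(k<d),\qquad T_k(i_k)\cdots T_d(i_d)=Y(I'_{k-1},i_{\ge k}).
$$

By dominance and $|Y|\le1$, the cores and all these partial products have entries in $[-1,1]$. For $Y=0$ take zero cores. Pad the cores with zeros to the ranks $2r_k$. They then have at most $4N$ entries in total.

Suppose that the cores of two such tensors $Y,Y'$ differ entrywise by at most $h$. Then

$$
|Y-Y'|\le\sum_{k=1}^d\max_i\bigl|T_1\cdots T_{k-1}(T_k-T'_k)T'_{k+1}\cdots T'_d\bigr|\le d(2r)^2h .
$$

Take $h=\zeta/(4dr^2\Delta)$ and divide $[-1,1]$ into $\lceil2/h\rceil\le9dr^2\Delta/\zeta$ intervals of length at most $h$. This divides the space of cores into cells. Keep one element of $\mathcal S$ from each occupied cell. ∎

The algorithm below combines three known devices. These are the halving algorithm of learning theory [13, 14], minimum-distance selection with its usual factor three [15], and Maurey's sampling of convex combinations [16].

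Fix $0<\delta\le1$ and put

$$
m=\lceil128\,\delta^{-2}\ln(4n_1\cdots n_d)\rceil .
$$

To *process* a pivot $i$ means to remove from $\mathcal V$ every $Z$ with $|Z(i)-A(i)|>(1+\delta)\varepsilon$.

**Algorithm 1** (greedy refinement of an arbitrary maximum-volume cross).

1. Take $\mathcal V$ from Lemma 4 with $\mathcal S=\mathcal C$, $\Delta=8dr^3\varepsilon$ and $\zeta=\delta\varepsilon$.
2. Let $H$ be the entrywise median of $\mathcal V$. If $H$ has a pivot of level $(1+\delta)\varepsilon$, process it and repeat this step.
3. Output an element $Y\in\mathcal V$ nearest to $H$. Remove from $\mathcal V$ all $Z$ with $|Z-Y|>8\varepsilon$.
4. Let $\hat Y$ be an average of $m$ elements of $\mathcal V$, repetitions allowed, that is within $\delta\varepsilon$ of the mean of $\mathcal V$. If $\hat Y$ has a pivot of level $(1+3\delta)\varepsilon$, process it and repeat this step. Otherwise output $\hat Y$.

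**Theorem 3.** *Assume (2), let $0<\delta\le1$, and put $\Lambda=4N\log_2(72d^2r^5/\delta)$. Whichever pivots are returned, Algorithm 1 has the following properties.*

*(a) After at most $\Lambda$ pivots it outputs $Y\in\mathcal T$ with $|A-Y|\le3(1+\delta)\varepsilon$.*

*(b) After at most $10\Lambda/\delta$ further pivots it outputs $\hat Y$ with TT-ranks at most $mr_k$ and $|A-\hat Y|\le(1+3\delta)\varepsilon$.*

*Proof.* By (10) and Lemma 4, initially $\#\mathcal V\le2^\Lambda$, and some $Z_*\in\mathcal V$ is within $\delta\varepsilon$ of $X$. Since $|A-Z_*|\le(1+\delta)\varepsilon$, no pivot removes $Z_*$.

(a) Suppose that a pivot has $A(i)>H(i)+(1+\delta)\varepsilon$. Then every $Z$ with $Z(i)\le H(i)$ is removed, and these make up at least half of $\mathcal V$. The other sign is symmetric. Hence Step 2 processes at most $\Lambda$ pivots.

At its end, $|A-H|\le(1+\delta)\varepsilon$. Therefore

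$$
|Y-H|\le|Z_*-H|\le2(1+\delta)\varepsilon,
$$

and the triangle inequality gives (a).

(b) We have $|Z_*-Y|\le4(1+\delta)\varepsilon\le8\varepsilon$, so $Z_*$ survives Step 3. From then on, every $Z\in\mathcal V$ satisfies $|Z-Y|\le8\varepsilon$ and $|Z-A|\le14\varepsilon$.

Let $\bar Z$ be the mean of $\mathcal V$, and draw $m$ elements of $\mathcal V$ independently and uniformly. At a fixed index, their values lie in an interval of length $16\varepsilon$. By Hoeffding's inequality, their average differs from $\bar Z$ there by more than $\delta\varepsilon$ with probability at most $2e^{-m\delta^2/128}$. The sum of these probabilities over all indices is at most $1/2$. So $\hat Y$ exists, and its ranks are at most $mr_k$.

At a pivot of Step 4 we have $|\bar Z(i)-A(i)|>(1+2\delta)\varepsilon$. If a fraction $\phi$ of $\mathcal V$ is removed, then

$$
|\bar Z(i)-A(i)|\le(1+\delta)\varepsilon+14\phi\varepsilon .
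$$

Hence $\phi>\delta/14$. Step 4 therefore processes at most $(14/\delta)\Lambda\ln2\le10\Lambda/\delta$ pivots. The error bound is its stopping condition. ∎

Neither the errors nor the numbers of pivots in Theorem 3 depend on $\kappa$ or on $|A|/\varepsilon$. The set $\mathcal V$, however, can be exponentially large.

## 6. Greedy algorithms and their cost

Under (7), a greedy algorithm can work directly with the quadratic program of Sec. 4.

**Algorithm 2** (greedy correction of a well-conditioned cross). Start with $\Omega=\emptyset$. While $\tilde A_\Omega$ has a pivot of level $(1+2\omega+\delta)\varepsilon$, add that pivot to $\Omega$ and solve (9) again.

**Theorem 4.** *Assume (2) and (7), and let $\delta>0$. Whichever pivots are returned, Algorithm 2 stops after at most $5dr^4N/\delta^2$ pivots. Its output belongs to $\mathcal T$ and has error at most $(1+10d^2r^3\beta\varepsilon+\delta)\varepsilon$.*

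*Proof.* We follow the usual analysis of relaxation methods [17]. Let $g$ and $g^+$ be the solutions of (9) before and after a pivot $i$ is added.

By (8), the linear residual of $g$ at $i$ exceeds $(1+\omega+\delta)\varepsilon$ in modulus. The residual of $g^+$ is at most $(1+\omega)\varepsilon$. Thus $|L(g^+-g)|>\delta\varepsilon$, and (6) with Lemma 2 gives

$$
\|g^+-g\|_2^2>\frac{\delta^2\varepsilon^2}{5dr^4}.
$$

The vector $g$ has minimal norm in a convex set that contains $g^+$. Hence

$$
\|g^+\|_2^2\ge\|g\|_2^2+\|g^+-g\|_2^2 .
$$

All iterates satisfy $\|g\|_2^2\le N\varepsilon^2$, which bounds the number of pivots. The error bound is the stopping condition. ∎

Apart from the pivot search, Algorithm 2 solves polynomially many convex quadratic programs of polynomial size in $d,n,r$ and $1/\delta$.

It is natural to ask for such an algorithm without (7). We give an obstruction for methods that use entries and pivots but are **not given the maximum-volume sets**. The number of pivots is not the difficulty for these methods. If $|A|\le1$ and $\varepsilon\le1$, Algorithm 1 can start from $\mathcal S=\{Z\in\mathcal T:|Z|\le2\}$ and $\Delta=4$, and part (a) then needs $O(N\log(dr/(\delta\varepsilon)))$ pivots.

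We assume that there are pseudorandom functions $f:\{0,1\}^\ell\to\{0,1\}$ computable by circuits of fan-in two and depth $O(\log\ell)$. This follows, for example, from the decisional Diffie–Hellman assumption [18]. The proof combines the repeated-input reduction of Pitt and Warmuth [19] with polynomial fingerprints.

**Proposition 1.** *Under this assumption, for no integer $C\ge1$ is there a deterministic algorithm with the following properties. It runs in time polynomial in $d,r,1/\varepsilon$. It evaluates entries and requests pivots of level $C\varepsilon$ for tensors given as circuits. For every $A:\{0,1\}^d\to\{0,1\}$ satisfying (2), and whichever pivots are returned, it outputs a circuit $H$ with $|A-H|\le C\varepsilon$.*

*Proof.* By Barrington's theorem [20], $f$ is computed by a branching program of width five and length $t$, where $t$ is polynomial in $\ell$ and can be taken independent of the key. Let each instruction read its variable from its own block $x^b\in\{0,1\}^\ell$. This gives a $0/1$ tensor $B(x^1,\dots,x^t)$ of dimension $d=t\ell$ and ranks at most five, with $B(x,\dots,x)=f(x)$. Put

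$$
A=B\cdot\mathbf 1[x^1=\dots=x^t].
$$

Choose a prime $s\in(4C\ell,8C\ell]$. For $\alpha\in\mathbb F_s$, let $h_\alpha(x)=\sum_jx_j\alpha^{j-1}\bmod s$, and define

$$
F=\frac1s\sum_{\alpha\in\mathbb F_s}\mathbf 1\bigl[h_\alpha(x^1)=\dots=h_\alpha(x^t)\bigr].
$$

Each indicator is computed by storing two residues, so $F$ has ranks at most $s^3$. If all blocks agree, then $F=1$. Otherwise $0\le F\le\ell/s$, because a nonzero polynomial of degree less than $\ell$ has fewer than $\ell$ roots. Thus (2) holds with the entrywise product $X=BF$, with $r=5s^3$ and with $\varepsilon=\ell/s<1/(4C)$.

Given an oracle for $f$, simulate the algorithm up to its time bound. Each entry of $A$ costs at most one oracle call. For each submitted tensor $H$, including the output, draw $\ell$ random strings $x$ and look for one with

$$
|f(x)-H(x,\dots,x)|>C\varepsilon .
$$

Accept if there is none. Otherwise return $(x,\dots,x)$ as the pivot. Reject if the simulation ends without acceptance.

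For pseudorandom $f$, all returned pivots are admissible, so the simulation always accepts, at the latest on the output. For a truly random $f$, each previously unseen $x$ is a pivot with probability at least $1/2$, so acceptance has negligible probability. This distinguishes the two cases in polynomial time, a contradiction. ∎

## 7. Conclusions and future work

A maximum-volume cross, supplemented by suitably chosen entries, determines a TT approximation whose quasioptimality factor does not grow with the dimension or the ranks, provided a bound $\varepsilon$ on the best error is known. For $d\ge9$ and under the hypothesis of [6], at most twice as many samples reduce the factor in (1) to $3.5$. The factor tends to one as $d^2r^3\beta\varepsilon\to0$. For arbitrary conditioning, a logarithmic increase in the number of samples gives the factor $3(1+\delta)$ at the same ranks, with no polynomial bound on the running time.

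We do not know whether the constant three can be lowered at the same ranks with polynomially many pivots. We also do not know whether a polynomial-time method can reach a constant factor when (7) is replaced by a condition independent of $d$. The algorithms have not been tested numerically, and their behavior with restricted or random pivot searches remains to be studied.
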